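\documentclass[12pt,a4paper]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\Cond}{Cond}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\hk}{\hat\kappa}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\gmin}{\gamma_{\min}}
\allowdisplaybreaks

\begin{document}

\title{\textbf{Limits of Condition Number Certification for High-dimensional Sparse Covariance Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Well-conditioned estimators of a sparse covariance matrix take an upper bound on the condition number as input. We determine how large a bound can be certified from $n$ Gaussian observations in dimension $p$. Suppose that the sparsity pattern is known and has at most $s$ entries per row, where $n$ is large, $p\ge 50n$ and $11\le s\le n$, and put
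\[
\kappa_*=\frac ns\max\Big\{1,\frac{n}{\sqrt{ps}}\Big\}.
\]
We construct a pattern on which matrices with condition number $O(\kappa_*)$ cannot be distinguished from singular ones. Conversely, on every pattern, a two-stage procedure gives a valid upper confidence bound that is accurate to a constant factor for condition numbers up to order $\kappa_*/\log^7p$. For $p$ of order $n$ the limit is thus $(n/s)^{3/2}$ up to logarithms, the cube of what spectral norm error bounds certify. When the pattern is unknown, $p\ge n^5$ and $11\le s\le\sqrt{n/\log p}$, the limit is $s^{-1}\sqrt{n/\log p}$ up to absolute constants.
\end{abstract}

\section{Introduction}

Discriminant analysis, portfolio selection and many other procedures invert a covariance matrix, and their sensitivity is governed by its condition number. When the dimension $p$ exceeds the sample size $n$, the sample covariance matrix is singular whether or not the population matrix is. Conclusions about conditioning must then come from structural assumptions, of which sparsity is the most common.

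Thresholding estimates a sparse covariance matrix at the optimal rate \citep{BL08,CZ12}, and robust pilot estimators extend this to heavy-tailed data \citep{ABFL18}. The estimate can be made invertible by constraints on its eigenvalues \citep{XMZ12,LWZ14} or on its condition number \citep{WLKR13}. \citet{WM25} combine a robust pilot, an $L_1$ penalty and the constraint $\Cond(\Sigma)\le\kappa_n$ in their robust and well-conditioned sparse (RWS) estimator. Their convergence theorem assumes that the true matrix satisfies the same constraint. In practice they choose $\kappa_n$ by cross-validation, or fix its order of magnitude in advance.

A natural improvement would be to choose $\kappa_n$ from the data so that this assumption provably holds. The stability of the estimate would then be a statement about the population problem, rather than a property imposed by the user. We show how far such an improvement can go, for the RWS estimator or any other method.

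For Gaussian data with $p\ge50n$ and a known pattern having at most $s$ entries per row, $11\le s\le n$, the largest condition number that can be certified on the worst pattern is, up to logarithms,
\begin{equation}\label{eq:kstar}
\kappa_*=\kappa_*(n,p,s)=\frac ns\max\Big\{1,\frac n{\sqrt{ps}}\Big\}.
\end{equation}
Beyond a constant multiple of $\kappa_*$, one cannot even tell whether the matrix is invertible. Unlike the usual spectral norm rates for sparse matrices, $\kappa_*$ depends polynomially on $p$, and it has a transition at $p=n^2/s$. For an unknown pattern we find the limit up to constants when $p\ge n^5$ and $11\le s\le\sqrt{n/\log p}$.

We use the following notation. Write $[p]=\{1,\dots,p\}$ and $\ell=\log p$. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The smallest eigenvalue of a symmetric matrix $A$ is $\gmin(A)$, and $A\preceq B$ means that $B-A$ is positive semidefinite. For nonzero $A\succeq0$ we put $\Cond(A)=\|A\|/\gmin(A)$, which is $\infty$ if $A$ is singular. The letters $c$ and $C$ denote positive absolute constants whose values may change.

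\section{The certification of condition numbers}

Throughout, $x_1,\dots,x_n$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^p$. A \emph{pattern of degree $s$} is a symmetric set $G\subset[p]^2$ that contains the diagonal and has at most $s$ elements in each row. Let $\cL(G)$ be the space of symmetric matrices vanishing outside $G$, and let $\cU(G)$ be the set of its nonzero positive semidefinite elements. The union of the sets $\cU(G)$ over all patterns of degree $s$ is denoted by $\cU_s$.

\subsection{Related works and motivation}

Given a pilot estimator $\widetilde\Sigma_n$, the RWS estimator minimizes
\[
\frac12\|A-\widetilde\Sigma_n\|_F^2+\lambda\sum_{i\ne j}|A_{ij}|
\qquad\text{subject to } A\succeq0,\ \Cond(A)\le\kappa_n .
\]
Condition~2 of \citet{WM25} requires $\Cond(\Sigma)\le\kappa_n$. A data-driven $\kappa_n$ that secures this requirement is an upper confidence bound.

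\begin{definition}
A statistic $\hk$ with values in $[0,\infty]$ is \emph{valid} on a class $\cU$ if $\Pr_\Sigma(\Cond(\Sigma)\le\hk)\ge0.9$ for every $\Sigma\in\cU$.
\end{definition}

Valid statistics can be read off from spectral norm bounds. If $\|\hS-\Sigma\|\le\omega\|\Sigma\|$, then Weyl's inequality certifies condition numbers up to order $1/\omega$. For a known pattern, the masked sample covariance matrix has $\omega$ of order $\sqrt{s/n}$ up to logarithms \citep{LV12,CGT12}. For an unknown pattern, thresholding has $\omega$ of order $s\sqrt{\ell/n}$ \citep{BL08}. To our knowledge, these are the best certificates available in the literature for $p>n$.

The closest lower bounds concern spectral norm estimation \citep{CZ12} and the detection of sparse perturbations \citep{CMW15,CW20}. They are built around the identity matrix and do not settle our question, because the Gaussian experiment becomes more informative near a singular matrix. Indeed, a sample from a singular law lies in a fixed hyperplane, so any finite mixture of singular laws is perfectly distinguishable from a nonsingular law.

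A related problem is the estimation of the residual variance in a dense regression with $p>n$ \citep{VG18,KV18}. There, random regression coefficients can mimic noise. We use this idea to overcome the difficulty just described.

\subsection{The main results}

Our lower bounds take the following form.

\begin{definition}
A class $\cU$ is \emph{$\kappa$-ambiguous} if there are priors $\pi_0,\pi_1$ on $\{\Sigma\in\cU:1\le\|\Sigma\|\le16\}$ such that $\Cond(\Sigma)\le\kappa$ under $\pi_0$, $\Sigma$ is singular under $\pi_1$, and the two marginal laws of the sample are within $0.1$ in total variation.
\end{definition}

\begin{lemma}\label{lem:amb}
Let $\cU$ be $\cU(G)$ or $\cU_s$, and suppose that it is $\kappa$-ambiguous.
\begin{enumerate}
\item For every valid $\hk$ there is a $\Sigma\in\cU$ with $\Cond(\Sigma)\le\kappa$ and $\Pr_\Sigma(\hk=\infty)\ge0.8$.
\item For any $M\ge1$, no statistic is within a factor $M$ of $\Cond(\Sigma)$ with probability at least $0.6$ for all $\Sigma\in\cU$ with $\Cond(\Sigma)\le17M^2\kappa$.
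\end{enumerate}
\end{lemma}
\begin{proof}
The event $\{\hk=\infty\}$ has probability at least $0.9$ under $\pi_1$, hence at least $0.8$ under $\pi_0$. For the second claim, add $(M^2\kappa)^{-1}I$ to every matrix. This adds independent noise to the data, so it does not increase the total variation distance. The condition number is now at most $\kappa$ under $\pi_0$ and lies in $(M^2\kappa,17M^2\kappa]$ under $\pi_1$. Comparing the statistic with $M\kappa$ would show that the distance is at least $0.2$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $C,n_0$ with the following property. If $n\ge n_0$, $p\ge50n$ and $11\le s\le n$, then $\cU(G)$ is $C\kappa_*$-ambiguous for some pattern $G$ of degree $s$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:red} and~\ref{app:lower}.\end{proof}

The next theorem shows that this bound is attained up to logarithms.

\begin{theorem}\label{thm:upper}
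There is an absolute constant $c>0$ with the following property. Let $1\le s\le n\le p$ and $p\ge2$, and let $G$ be any pattern of degree $s$. The output $\hk$ of Algorithm~\ref{alg} below is valid on $\cU(G)$, and
\[
\Pr\nolimits_\Sigma\big(\Cond(\Sigma)\le\hk\le9\Cond(\Sigma)\big)\ge0.9
\]
for every $\Sigma\in\cU(G)$ with $\Cond(\Sigma)\le c\kappa_*/\ell^7$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}
The inequality $\kappa_*\ge\kappa$ is equivalent to
\[
n\ge\min\big\{\kappa s,\ (\kappa^2s^3p)^{1/4}\big\}.
\]
In the range of Theorem~\ref{thm:lower} this is, up to logarithms, the sample size needed to certify $\kappa$ on the worst pattern. The spectral norm argument requires order $\kappa^2s$ observations. The range that it certifies, $\sqrt{n/s}$, is squared by Theorem~\ref{thm:upper} when $p\ge n^2/s$ and cubed when $p$ is of order $n$.
\end{remark}

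Theorem~\ref{thm:lower} applies also to the larger class $\cU_s$. When $p$ is large, a stronger bound holds on that class, and the spectral norm argument is optimal including its logarithm.

\begin{theorem}\label{thm:unknown}
Put $\kappa_\circ=s^{-1}\sqrt{n/\ell}$. There are absolute constants $c,C,n_0$ such that the following hold.
\begin{enumerate}
\item If $n\ge n_0$, $p\ge n^5$ and $11\le s\le\sqrt{n/\ell}$, then $\cU_s$ is $C\kappa_\circ$-ambiguous.
\item For all $n,s\ge1$ and $p\ge2$, there is a statistic $\hk$, valid on $\cU_s$, such that $\Pr_\Sigma(\Cond(\Sigma)\le\hk\le2\Cond(\Sigma))\ge0.9$ whenever $\Sigma\in\cU_s$ and $\Cond(\Sigma)\le c\kappa_\circ$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:red} and~\ref{app:unknown}. The second part is the standard argument and is included for completeness.\end{proof}

\subsection{The two-stage algorithm}

Fix $G$. For $A\succ0$, equip the symmetric matrices with the inner product $\langle E,F\rangle_A=\Tr(A^{-1}EA^{-1}F)$, and let $\Pi_A$ be the orthogonal projection onto $\cL(G)$. Applied to a sample second moment matrix, $\Pi_A$ gives the generalized least squares estimator of \citet{An73}. For an orthonormal basis $(E_a)$ of $\cL(G)$ in this inner product, define
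\[
V(A)=\sum_aE_aA^{-1}E_a .
\]
This positive semidefinite matrix does not depend on the basis. It is continuous and homogeneous of degree one in $A$, and it describes the directions in which the estimator is noisy.

\begin{lemma}\label{lem:V}
We have $\Tr(A^{-1}V(A))\le ps$ and $V(A)\preceq s\|A\|I$. If $B\succ0$ and $0<\rho s\le1/2$, then the equation $A=B+\rho V(A)$ has a solution $A\succ0$, which can be chosen measurably in $B$.
\end{lemma}
\begin{proof}
The trace equals $\dim\cL(G)\le ps$. Let $\mathcal M$ be the space of all matrices supported on $G$, symmetric or not, with norm $\|A^{-1/2}E\|_F$. The inclusion of $(\cL(G),\langle\cdot,\cdot\rangle_A)$ into $\mathcal M$ has norm at most $\|A\|^{1/2}$. The space $\mathcal M$ has an orthonormal basis of matrices $fe_j^\top$ with $\|A^{-1/2}f\|=1$, at most $s$ for each $j$. Hence, for a vector $x$, the map $E\mapsto A^{-1/2}Ex$ has squared Hilbert--Schmidt norm at most $s\|x\|^2$ on $\mathcal M$. Composing with the inclusion gives
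\[
x^\top V(A)x=\sum_a\|A^{-1/2}E_ax\|^2\le s\|A\|\|x\|^2 .
\]
It follows that $A\mapsto B+\rho V(A)$ maps the compact convex set $\{B\preceq A\preceq2\|B\|I\}$ into itself, and Brouwer's theorem gives a solution. The solutions in this set form a compact-valued correspondence in $B$ with closed graph, which has a Borel selection.
\end{proof}

The first stage finds a matrix $T\succ0$ of small norm and small effective rank such that $\Sigma+T$ is known up to a factor close to one. The second stage removes $T$. It uses the fact that, when $\Sigma+T-zI\succ0$,
\begin{equation}\label{eq:M}
\Sigma\succeq zI\iff\|M(z)\|\le1,\qquad M(z)=T^{1/2}(\Sigma+T-zI)^{-1}T^{1/2}.
\end{equation}
The small effective rank of $T$ lets us estimate $M(z)$ as accurately as a matrix of dimension about $ps/n$. This produces the factor $n/\sqrt{ps}$ in \eqref{eq:kstar}.

\begin{algo}\label{alg}
Let $C_1,C_2$ be large absolute constants. Put $J=\lceil4\log_2p\rceil$, $b=\lfloor n/(2J)\rfloor$ and $\rho=C_1\ell^2/b$. If $b=0$ or $\rho s>1/6$, return $\infty$. Otherwise form $2J$ disjoint batches of $b$ observations, with sample second moment matrices $W_0,\dots,W_{2J-1}$.
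\begin{enumerate}
\item Set $\hS_0=\Pi_IW_0$, $\mu=\|\hS_0\|/0.99$ and $T_0=\mu I$.
\item For $k=1,\dots,J$, return $\infty$ unless $\hS_{k-1}+T_{k-1}/2\succ0$. Choose $A_k\succ0$ and $T_k$ with
\[
A_k=\hS_{k-1}+T_k,\qquad T_k=\tfrac12T_{k-1}+\rho V(A_k).
\]
If $k<J$, set $\hS_k=\Pi_{A_k}W_k$.
\item Put $A=A_J$, $T=T_J$ and $\theta=C_2\ell\sqrt{(1+\Tr(A^{-1}T))/b}$. For each $z=2^{-i}\gmin(A)$, $i=2,\dots,J$, start from $U_0=0$ and compute
\[
U_j=U_{j-1}+A^{-1}\big\{T^{1/2}-(\Pi_AW_{J-1+j}+T-zI)U_{j-1}\big\},\quad j=1,\dots,J.
\]
Accept $z$ if $z\le0.9\gmin(A)-\|T\|$ or $\|T^{1/2}U_J\|\le1-\theta$.
\item Return $\hk=\mu/z$ for the largest accepted $z$, or $\infty$ if none is accepted.
\end{enumerate}
\end{algo}

\begin{remark}
Halving a ridge term while refreshing a preconditioner is a device from spectral sparsification \citep{KLMMS17}, and the equation for $A_k$ resembles the one for Lewis weights \citep{CP15}. Step~3 estimates a Neumann series by products of independent unbiased estimates, in the spirit of \citet{RLTV08} and \citet{KV18}.
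\end{remark}

\subsection{Extensions}

The lower bounds hold for every model that contains the Gaussian laws used in the proofs, so they also limit procedures designed for heavy tails. The second part of Theorem~\ref{thm:unknown} uses Gaussianity only through an entrywise bound. It therefore holds for any robust pilot with $\|\widetilde\Sigma_n-\Sigma\|_{\max}\le C\|\Sigma\|\sqrt{\ell/n}$ with probability at least $0.9$, for a known constant $C$.

The second part of Lemma~\ref{lem:amb} applies to the condition number of the RWS estimate under any tuning rule, and to a cross-validated $\kappa_n$. Beyond the limits above, neither can track $\Cond(\Sigma)$ uniformly within a fixed factor. This does not conflict with the Frobenius norm bound of \citet{WM25}, since matrices that are close in that norm can have very different condition numbers.

\section{Concluding remark}

A condition number constraint can always be imposed, but it can be confirmed from the data only up to a definite level. In the ranges stated above, that level is $\kappa_*$ up to logarithms for the worst known pattern, and $\kappa_\circ$ up to constants for an unknown pattern. We have not determined the limit for unknown patterns with $p<n^5$, and special patterns such as bands may allow larger values. We have not optimized the constants or the power of $\log p$, and we make no claim about the cost of solving the equation in Step~2.

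\appendix
\section*{Appendix}

\section{A reduction for the lower bounds}\label{app:red}

Let $11\le s\le n$ and $d=\lfloor(s-8)/3\rfloor$, so that $s/13\le d\le s/3$. Let $m$ be a perfect square with $md\ge16n$, let $g\ge1$ be an integer, and put $r=gd$ and $q=rm$. Index the coordinates of $\mathbb R^q$ by $(u,i,j)\in[g]\times[d]\times[m]$. A \emph{fibre} is a set of $m$ coordinates with the same $(u,i)$. A \emph{cell} is a set of $d$ coordinates with the same $(u,j)$.

Let $P=\mathbf 1\mathbf 1^\top/m$. For every perfect square $m$ there is an $8$-regular multigraph on $m$ vertices whose second adjacency eigenvalue is at most $5\sqrt2$; see \citet{GG81} and \citet[Theorem~8.2]{HLW06}. Its normalized Laplacian $L$ has at most $8$ nonzero off-diagonal entries per row and satisfies
\[
L\mathbf 1=0,\qquad \tfrac19(I-P)\preceq L\preceq2I .
\]
For $0<\varepsilon\le1$ define
\[
t=\frac d{1296n},\qquad \Psi=I_r\otimes\Big\{\frac{I-P}{18}+tP\Big\},\qquad K=\varepsilon(\Psi+\varepsilon I)^{-1}.
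\]

\begin{lemma}\label{lem:red}
Suppose that $2q\le p$ and $80q\le e^{n/2}$. Let $H$ be a random symmetric $q\times q$ matrix taking finitely many values. Assume that each value has norm at most one, has at most $d$ nonzero entries per row, and fixes a nonzero vector that is constant on every fibre. Put $\Delta_H=K^{1/2}HK^{1/2}$, and suppose that
\begin{equation}\label{eq:chi}
\E\det(I-\Delta_H\Delta_{H'})^{-n/2}\le1.01
\end{equation}
for an independent copy $H'$. Then $\cU_s$ is $(48/\varepsilon)$-ambiguous. If all values of $H$ have the same support, so is $\cU(G)$ for some pattern $G$ of degree $s$.
\end{lemma}

\begin{proof}
\emph{The priors.} Put $a^2=1/(162n)$. Let $\Theta$ be a $q\times q$ matrix, independent of $H$, with independent $N(0,a^2)$ entries between coordinates of the same cell and zeros elsewhere. For $B\succeq0$ set
\[
\Sigma(\Theta,B)=\left\{\begin{pmatrix}I&0\\ \Theta&I\end{pmatrix}
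\begin{pmatrix}I&0\\0&I_r\otimes L+B\end{pmatrix}
\begin{pmatrix}I&\Theta^\top\\0&I\end{pmatrix}\right\}\oplus I_{p-2q}.
\]
Let $\pi_0$ and $\pi_1$ be its laws for $B=\varepsilon I$ and $B=\varepsilon(I-H)$, with $\Theta$ conditioned on $\|\Theta\|\le1$.

Since $\Theta\Theta^\top$ is supported on the cells, every row has at most $3d+8\le s$ nonzero entries. Their possible positions depend only on the support of $H$. The triangular factors and their inverses have norm at most $2$. Thus $1\le\|\Sigma\|\le16$ under both priors, and $(\varepsilon/4)I\preceq\Sigma\preceq12I$ under $\pi_0$. Under $\pi_1$ the fixed vector of $H$ lies in the kernel of $I_r\otimes L+B$, so $\Sigma$ is singular.

\emph{Exceptional events.} Recall that an $N_1\times N_2$ standard Gaussian matrix has norm above $\sqrt{N_1}+\sqrt{N_2}+\sqrt n$ with probability at most $e^{-n/2}$. If $N_1\ge N_2$, its least singular value is below $\sqrt{N_1}-\sqrt{N_2}-\sqrt n$ with at most the same probability \citep[Theorem~II.13]{DS01}. In particular $\Pr(\|\Theta\|>1)\le qe^{-n/2}$. We may therefore drop the conditioning in both priors at a total cost of $2qe^{-n/2}$.

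The last $p-2q$ variables are uninformative. Write the remaining data as two $q\times n$ matrices $Y$ and $Z$. Then $Y$ is standard Gaussian and independent of $(\Theta,B)$, and the columns of $Z-\Theta Y$ are conditionally independent $N(0,I_r\otimes L+B)$ vectors. Let $Y_{uj}$ be the $d\times n$ submatrix of $Y$ on the cell $(u,j)$. Outside an event of probability at most $2qe^{-n/2}$,
\begin{equation}\label{eq:goodY}
\|Y_{uj}\|^2\le9n\quad\text{for all }u,j,\qquad \sum_jY_{uj}^\top Y_{uj}\succeq\frac{md}4I_n\quad\text{for all }u.
\end{equation}

\emph{Integrating out $\Theta$.} Given $Y$ and $B$, the entries of $Z$ are centered Gaussian with covariance $\Gamma_Y+B\otimes I_n$. The matrix $\Gamma_Y$ is block diagonal over the fibres. On the fibre $(u,i)$, its quadratic form at $(w_1,\dots,w_m)\in(\mathbb R^n)^m$ is
\[
\sum_{j,j'}L_{jj'}w_j^\top w_{j'}+a^2\sum_j\|Y_{uj}w_j\|^2 .
\]
Write $w_j=\bar w+y_j$ with $\sum_jy_j=0$. By \eqref{eq:goodY} and the inequality $\|Y_{uj}w_j\|^2\ge\frac12\|Y_{uj}\bar w\|^2-\|Y_{uj}y_j\|^2$, this form is at least
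\[
\Big(\frac19-9a^2n\Big)\sum_j\|y_j\|^2+\frac{a^2md}8\|\bar w\|^2=\frac1{18}\sum_j\|y_j\|^2+tm\|\bar w\|^2 .
\]
Hence $\Gamma_Y\succeq\Psi\otimes I_n$. Given such a $Y$, we can generate $Z$ from $n$ independent $N(0,\Psi+B)$ vectors by adding Gaussian noise whose law does not depend on $B$. The distance between the two marginal laws is therefore at most
\[
4qe^{-n/2}+\mathrm{TV}\big(N(0,\Psi+\varepsilon I)^{\otimes n},\ \E N(0,\Psi+\varepsilon I-\varepsilon H)^{\otimes n}\big).
\]
After whitening, the covariance matrices here are $I$ and $I-\Delta_H$, with $\|\Delta_H\|\le\varepsilon/(t+\varepsilon)<1$. A Gaussian integral shows that one plus the $\chi^2$ divergence of the mixture from $N(0,I)^{\otimes n}$ equals the left side of \eqref{eq:chi}; see also \citet{CW20}. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the total is at most $0.05+0.05$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

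Let $m$ be the least perfect square with $md\ge16n$, so that $md\le25n$. Put $g=\min\{m,\lfloor p/(2md)\rfloor\}\ge1$. Then $2q\le p$ and $q\le625n^2$, so the size conditions of Lemma~\ref{lem:red} hold for large $n$. Moreover,
\[
\min\Big\{16n,\frac{pd}{100n}\Big\}\le r\le25n .
\]
Take $\varepsilon=\sqrt{r/n}/(4000m)$. Then $48/\varepsilon\le C\kappa_*$.

Let $H_0$ have the entry $1/d$ between $(u,i,j)$ and $(u',i',j')$ if $j=j'$ and $u+u'\equiv j\pmod g$, and zero otherwise. It is symmetric and stochastic, with $d$ nonzero entries per row. For $v$ uniform on $\{\pm1\}^r$, put $D_v=\diag(v)\otimes I_m$ and $H=D_vH_0D_v$. This matrix has norm one, fixes $v\otimes\mathbf 1$, and has the same support as $H_0$. It remains to prove \eqref{eq:chi}.

Write $K=I_r\otimes K_0$. The diagonal entries of $K_0$ are at most $\varepsilon(18+1/(tm))\le99\varepsilon$. We have $\Delta_H=D_v\Delta D_v$ with $\Delta=\Delta_{H_0}$. The block of $H_0$ between two fibres $\alpha,\alpha'$ is diagonal, with at most $2m/g$ nonzero entries, each equal to $1/d$. Thus the block $\Delta_{\alpha\alpha'}$ is positive semidefinite, and
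\[
\|\Delta_{\alpha\alpha'}\|_F\le\Tr\Delta_{\alpha\alpha'}\le\frac{200\varepsilon m}r=\frac1{20\sqrt{nr}}=:\beta .
\]
Consequently $\|\Delta\|\le r\beta\le1/4$, and $\|(\Delta^2)_{\alpha\alpha'}\|_F\le r\beta^2\le\beta$.

Let $X=\Delta_H\Delta_{H'}$ and $w_\alpha=v_\alpha v'_\alpha$. Since $|\Tr X^k|\le\|X\|_F^2\|X\|^{k-2}$ for $k\ge2$ and $\|X\|\le1/16$,
\[
-\log\det(I-X)\le\Tr X+\|X\|_F^2
=\sum_{\alpha,\alpha'}w_\alpha w_{\alpha'}\big(\|\Delta_{\alpha\alpha'}\|_F^2+\|(\Delta^2)_{\alpha\alpha'}\|_F^2\big).
\]
The coefficients of this quadratic form lie in $[0,2\beta^2]$. Every monomial in the independent signs $w_\alpha$ has nonnegative expectation. On expanding the exponential, we may therefore raise all coefficients to $2\beta^2$. Comparing the even moments of $\sum_\alpha w_\alpha$ with Gaussian moments then gives
\[
\E\det(I-X)^{-n/2}\le\E\exp\Big\{n\beta^2\Big(\sum_\alpha w_\alpha\Big)^2\Big\}\le(1-2nr\beta^2)^{-1/2}=0.995^{-1/2}.
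\]
This proves \eqref{eq:chi}, and the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

This appendix does not use the notation of Appendices~\ref{app:red} and~\ref{app:lower}. We first prove a concentration bound, using decoupling as in \citet{LV12}.

\begin{lemma}\label{lem:chaos}
Let $p\ge8$, and let $W$ be the second moment matrix of $b\le p$ independent $N(0,\Sigma)$ vectors, where $\Sigma\in\cU(G)$. Suppose that $A\succ0$, $\Sigma\preceq2A$ and $V(A)\preceq hA$ with $h\le b$. Put $N=A^{-1/2}(\Pi_AW-\Sigma)A^{-1/2}$. For fixed $p\times p$ matrices $Q_1,Q_2$ of norm at most one, with probability at least $1-1/p$,
\[
\|Q_1^\top NQ_2\|\le\frac{C_0\ell\sigma}{\sqrt b},\qquad
\sigma^2=\min\big\{h,\ \max(\|Q_1\|_F^2,\|Q_2\|_F^2)\big\},
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
The matrices $B_a=A^{-1/2}E_aA^{-1/2}$ are symmetric, are orthonormal for the Frobenius inner product, and satisfy $\sum_aB_a^2\preceq hI$. Put $R_a=Q_1^\top B_aQ_2$. Then $\sum_aR_aR_a^\top\preceq hI$. For a unit vector $x$, Bessel's inequality also gives
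\[
\sum_a\|R_a^\top x\|^2=\sum_i\sum_a\big\{(Q_1x)^\top B_aQ_2e_i\big\}^2\le\|Q_2\|_F^2 .
\]
By symmetry, both $\sum_aR_aR_a^\top$ and $\sum_aR_a^\top R_a$ have norm at most $\sigma^2$.

The vectors $\xi_l=A^{-1/2}x_l$ have covariance at most $2I$, and
\[
Q_1^\top NQ_2=\frac1b\sum_{l,a}\big(\xi_l^\top B_a\xi_l-\E\xi_l^\top B_a\xi_l\big)R_a .
\]
Write $[Z]=(\E\|Z\|^\ell)^{1/\ell}$. For an independent copy $\xi'$ of $\xi$, we have $\xi^\top B_a\xi-\xi'^\top B_a\xi'=(\xi+\xi')^\top B_a(\xi-\xi')$. The vectors $\xi+\xi'$ and $\xi-\xi'$ are independent, and adding independent Gaussian vectors raises their covariances to $4I$. Jensen's inequality thus yields
\begin{equation}\label{eq:dec}
[Q_1^\top NQ_2]\le\frac4b\Big[\sum_{l,i}\zeta_{li}Z_{li}\Big],\qquad Z_{li}=\sum_a(B_a\eta_l)_iR_a,
\end{equation}
where the $\zeta_l$ and $\eta_l$ are independent standard Gaussian vectors.

A centered Gaussian $d_1\times d_2$ matrix $Z$ satisfies $\Pr(\|Z\|\ge y)\le(d_1+d_2)e^{-y^2/(2v)}$, where $v=\max\{\|\E Z^\top Z\|,\|\E ZZ^\top\|\}$ \citep[Theorem~4.1.1]{Tr15}. Hence $[Z]\le C\sqrt{\ell v}$ when $d_1,d_2\le p^3$. Apply this to the vertical stack $Z$ of the matrices $Z_{li}$. Here
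\[
\E Z^\top Z=b\sum_aR_a^\top R_a,\qquad \E ZZ^\top=I_b\otimes\Phi\Phi^\top,\qquad \Phi=\sum_aB_a\otimes R_a .
\]
Writing $\Phi=\sum_a(B_a\otimes I)(I\otimes R_a)$ as a block row times a block column gives $\|\Phi\|^2\le h\sigma^2\le b\sigma^2$. So $[Z]\le C\sigma\sqrt{\ell b}$, and the same holds for the stack $\widetilde Z$ of the matrices $Z_{li}^\top$.

Given the $\eta_l$, the sum in \eqref{eq:dec} is Gaussian with $v=\max\{\|Z\|^2,\|\widetilde Z\|^2\}$. Therefore $[Q_1^\top NQ_2]\le C\ell\sigma/\sqrt b$, and Markov's inequality completes the proof.
\end{proof}

We turn to the theorem. If $b=0$ or $\rho s>1/6$, then $n/s\le C\ell^3$. Since $\kappa_*\le(n/s)^{3/2}$, no matrix then satisfies $\Cond(\Sigma)\le c\kappa_*/\ell^7$ for small $c$, and $\hk=\infty$ is valid.

So assume $\rho s\le1/6$. Put $\delta=0.01$ and $h=2/\rho$. Choose $C_1$ so large that $C_0\ell\sqrt{h/b}\le\delta/2$ and $h\le b$. Since $p\ge b\ge6C_1\ell^2$, we may also assume that $p$ exceeds any given absolute constant. We apply Lemma~\ref{lem:chaos} at most $3J^2$ times, each time conditionally on the earlier batches. We work on the event that all applications succeed, which has probability at least $1-3J^2/p\ge0.9$. The argument holds for any choice of solutions in Step~2, so by homogeneity we may take $\|\Sigma\|=1$.

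\paragraph{The first stage.}
Put $S_k=\Sigma+T_k$. We show by induction that $T_k\succ0$ and
\begin{equation}\label{eq:ind}
-\delta S_k\preceq\hS_k-\Sigma\preceq\delta S_k,\qquad 0\le k<J .
\end{equation}
Since $V(I)\preceq sI\preceq hI$, Lemma~\ref{lem:chaos} gives $\|\hS_0-\Sigma\|\le\delta$. Thus $1\le\mu\le1.03$, and the claim holds for $k=0$.

Suppose that it holds for $k-1$. Then $\hS_{k-1}+T_{k-1}/2\succeq(1/2-\delta)T_{k-1}\succ0$, so $A_k$ exists. We have $T_k\succeq T_{k-1}/2$, hence $S_{k-1}\preceq2S_k$. As $A_k-S_k=\hS_{k-1}-\Sigma$, it follows that
\begin{equation}\label{eq:AS}
0.98S_k\preceq A_k\preceq1.02S_k .
\end{equation}
In particular $\Sigma\preceq2A_k$ and $V(A_k)\preceq T_k/\rho\preceq hA_k$. These relations hold for $k=J$ as well. For $k<J$, Lemma~\ref{lem:chaos} with $Q_1=Q_2=I$ gives $\pm(\hS_k-\Sigma)\preceq(\delta/2)A_k\preceq\delta S_k$, which completes the induction.

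Lemma~\ref{lem:V} and \eqref{eq:AS} give $\|T_k\|\le\|T_{k-1}\|/2+2\rho s(1+\|T_k\|)$. As $\rho s\le1/6$, induction shows that $\|T_k\|\le2$. Hence $\|T_k\|\le\|T_{k-1}\|/2+6\rho s$, and
\begin{equation}\label{eq:Tnorm}
\|T\|\le2^{1-J}+12\rho s\le C\ell^3s/n .
\end{equation}

\paragraph{The second stage.}
Fix a grid point $z$, and put
\[
S=S_J,\qquad F=A^{-1/2}T^{1/2},\qquad D=I-A^{-1/2}(S-zI)A^{-1/2}.
\]
By \eqref{eq:AS} and $z\le\gmin(A)/4$, we have $\|F\|^2\le2$ and $\|D\|\le1/3$. In particular $S-zI\succ0$, and $M(z)=F^\top Y_*$ with $Y_*=(I-D)^{-1}F$. Note also that $\|F\|_F^2=\Tr(A^{-1}T)$.

Let $N_j=A^{-1/2}(\Pi_AW_{J-1+j}-\Sigma)A^{-1/2}$. Lemma~\ref{lem:chaos} gives $\|N_j\|\le\delta/2$. The matrices $Y_j=A^{1/2}U_j$ satisfy $Y_j=F+(D-N_j)Y_{j-1}$, so $\|Y_j\|\le2\|F\|\le3$ and $\|Y_j\|_F\le2\|F\|_F$. Subtracting $Y_*=F+DY_*$ and iterating gives
\[
T^{1/2}U_J-M(z)=-F^\top D^JY_*-\sum_{j=1}^JF^\top D^{J-j}N_jY_{j-1}.
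\]
The first term has norm at most $3^{1-J}\le b^{-1/2}$. For the $j$th summand, apply Lemma~\ref{lem:chaos} with $Q_1=(3D)^{J-j}F/3$ and $Q_2=Y_{j-1}/3$. These matrices depend only on earlier batches. They have norm at most one and Frobenius norm at most $\|F\|_F$. The summand therefore has norm at most $9\cdot3^{j-J}C_0\ell\|F\|_F/\sqrt b$. For $C_2\ge14C_0+1$ we obtain
\begin{equation}\label{eq:err}
\|T^{1/2}U_J-M(z)\|\le\theta\qquad\text{at every grid point }z .
\end{equation}

\paragraph{Validity.}
If $z$ is accepted by the first rule, then $\Sigma=S-T\succeq0.9A-T\succeq zI$. If it is accepted by the second, then $\Sigma\succeq zI$ by \eqref{eq:err} and \eqref{eq:M}. Since $\mu\ge1$, we have $\hk\ge\Cond(\Sigma)$.

\paragraph{Accuracy.}
Now suppose that $\gamma:=\gmin(\Sigma)\ge\ell^7/(c\kappa_*)$. In particular $\gamma\ge p^{-2}$. We have
\[
T=2^{-J}\mu I+\rho\sum_{k=1}^J2^{k-J}V(A_k),\qquad S\succeq2^{k-J}S_k\succeq2^{k-J-1}A_k .
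\]
The trace bound in Lemma~\ref{lem:V} therefore gives
\[
\Tr(A^{-1}T)\le2\Tr(S^{-1}T)\le2^{2-J}p/\gamma+4\rho Jps\le C\ell^4ps/n .
\]
Hence $\theta\le C\ell^{7/2}\sqrt{ps}/n$. Together with \eqref{eq:Tnorm}, this shows that for small $c$
\begin{equation}\label{eq:gap}
16\|T\|\min\{1,\theta\}\le C\ell^{13/2}/\kappa_*\le\gamma .
\end{equation}

Since $0.98\gamma\le\gmin(A)\le4$, the grid contains a point $z\in[\gamma/8,\gamma/4]$. If $\gamma\ge4\|T\|$, the first rule accepts it. Otherwise \eqref{eq:gap} forces $\theta<1/4$ and $\gamma\ge16\theta\|T\|$. Then $\Sigma-zI\succeq8\theta T$, so
\[
\|M(z)\|\le(1+8\theta)^{-1}\le1-2\theta ,
\]
and the second rule accepts $z$ by \eqref{eq:err}. In both cases $\hk\le8\mu/\gamma\le9\Cond(\Sigma)$. \qed

\section{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

\paragraph{The construction.}
We return to the notation of Appendix~\ref{app:red}. As in \citet{CW20}, we hide a random sparse matrix in a random principal submatrix. Put
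\[
\varepsilon=\frac d{1000}\sqrt{\frac\ell n},\qquad \tau=\frac t{t+\varepsilon},\qquad k=\Big\lceil\frac{np^{1/50}}\tau\Big\rceil,\qquad g=2\Big\lceil\frac{200k^2}d\Big\rceil,
\]
and let $m$ be the least perfect square with $m\ge16n/\tau$. Then $\varepsilon\le1/3000$ and $48/\varepsilon\le C\kappa_\circ$. For large $n$ we have $1/\tau\le2\sqrt{n\ell}$, and $p\ge n^5$ gives
\[
q\le Cn^{9/2}\ell^{3/2}p^{1/25}\le p/2 .
\]
Also $80q\le e^{n/2}$, because $\ell\le n/121$.

Divide the $r$ fibres into two equal halves. Choose $k$ fibres uniformly from each half, and let $V_1,V_2$ be the resulting sets of $km$ coordinates. Draw independent uniform bijections $\phi_1,\dots,\phi_d$ from $V_1$ to $V_2$, and set
\[
H=\frac1d\sum_{l=1}^d\sum_{x\in V_1}\big(e_xe_{\phi_l(x)}^\top+e_{\phi_l(x)}e_x^\top\big).
\]
This matrix has norm one, has at most $d$ nonzero entries per row, and fixes the indicator of $V_1\cup V_2$. Call it \emph{good} if its entries are at most $2/d$. A union bound shows that it fails to be good with probability at most $d^3/(km)$, which is below $0.001$ for large $n$. We apply Lemma~\ref{lem:red} to $H$ conditioned on being good. It suffices to prove that
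\begin{equation}\label{eq:goal}
\E_{H'}\det(I-KHKH')^{-n/2}\le1.0087
\end{equation}
for a fixed good $H$ and an unconditioned $H'$, since $1.0087/0.999<1.01$.

\paragraph{Adding one edge.}
Condition on the sets $V_1',V_2'$ of $H'$, and reveal its edges one at a time. Let $X$ be the current partial sum, and put
\[
R=(I-KHKX)^{-1}KHK=\sum_{i\ge0}(KHKX)^iKHK .
\]
We have $K=\beta_0I+\beta_1(I_r\otimes P)$, where $\beta_0,\beta_1\ge0$, $\beta_0\le18\varepsilon$ and $\beta_0+\beta_1=1-\tau$. So $R$ is symmetric and entrywise nonnegative, with row sums at most $1/\tau$. Its rows outside $V_1\cup V_2$ vanish. Its diagonal also vanishes, because $K$ preserves the two halves while $H$ and $X$ exchange them.

Expand each factor $K$ into its two terms. In a product of nonnegative matrices with row and column sums at most one, no entry exceeds the largest entry of any given factor. Products containing $I_r\otimes P$ thus have entries at most $1/m$, and the others have entries at most $2/d$. Summing the coefficients gives
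\[
R_{xy}\le\frac1{\tau m}+\frac{4\beta_0^2}d,\qquad\text{so}\qquad
\frac{2nR_{xy}}d\le\frac18+\frac{2592\,\ell}{10^6}\le\frac\ell{100}
\]
for large $n$. In particular $R_{xy}/d\le1/2$.

Since $R_{xx}=R_{yy}=0$, adding $(e_xe_y^\top+e_ye_x^\top)/d$ to $X$ multiplies $\det(I-KHKX)$ by $(1-R_{xy}/d)^2$. The power $-n/2$ of the determinant is therefore multiplied by
\begin{equation}\label{eq:factor}
(1-R_{xy}/d)^{-n}\le e^{2nR_{xy}/d}\le1+2np^{1/100}R_{xy}/d .
\end{equation}

\paragraph{Averaging.}
Let $\nu$ be the number of fibres common to $V_1$ and $V_1'$. In each bijection, reveal first the images of the $\nu m$ points of $V_1\cap V_1'$. The other points of $V_1'$ contribute the factor one. The $i$th image is uniform on $km-i+1$ points, so the conditional mean of \eqref{eq:factor} is at most
\[
1+\frac{2np^{1/100}}{d\tau(km-i+1)} .
\]
The terms $1/(km-i+1)$ increase with $i$, so the first $\nu m$ of them sum to at most $(\nu/k)(1+\ell)$. Multiplying over the $d$ bijections bounds the conditional expectation in \eqref{eq:goal} by
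\[
\exp\Big\{\frac{2np^{1/100}(1+\ell)\nu}{\tau k}\Big\}\le e^\nu
\]
for large $n$. Finally, $r/2\ge200k^2$, and so
\[
\E e^\nu=\sum_i(e-1)^i\E\binom\nu i\le\sum_i(e-1)^i\binom ki\Big(\frac{2k}r\Big)^i\le e^{(e-1)/200}<1.0087 .
\]
This proves \eqref{eq:goal} and the first part of the theorem.

\paragraph{The upper bound.}
Let $W$ be the second moment matrix of the whole sample. If $\ell\le n$, Bernstein's inequality and a union bound give $\|W-\Sigma\|_{\max}\le C_3\|\Sigma\|\sqrt{\ell/n}$ with probability at least $0.9$, for an absolute constant $C_3\ge1$. Put $\omega=4C_3/\kappa_\circ$. If $\omega>1/10$, set $\hk=\infty$.

Otherwise let $\hS$ be nearest to $W$ in $\|\cdot\|_{\max}$ among the symmetric matrices with at most $s$ nonzero entries per row. Set
\[
\mu=\frac{\|\hS\|}{1-\omega},\qquad \hk=\frac{\mu}{\gmin(\hS)-\omega\mu},
\]
with $\hk=\infty$ if the denominator is not positive. Each row of $\hS-\Sigma$ has at most $2s$ nonzero entries, of size at most $2\|W-\Sigma\|_{\max}$. On the above event, it follows that $\|\hS-\Sigma\|\le\omega\|\Sigma\|$ and $\|\Sigma\|\le\mu\le\frac{11}9\|\Sigma\|$. Hence $\hk\ge\Cond(\Sigma)$. If $\Cond(\Sigma)\le1/(10\omega)$, the denominator is at least $\frac79\gmin(\Sigma)$, so $\hk\le2\Cond(\Sigma)$. \qed

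\end{document}
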